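# Constrained Monte Carlo with Proportionally Many Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained Monte Carlo reweights $n$ replications, by nonparametric maximum likelihood, so that $d$ known means are reproduced exactly. For fixed $d$ it is asymptotically equivalent to the method of control variates. This paper determines its behavior when $d/n\to\kappa>0$. We assume that the standardized controls have bounded twelfth moments in every direction and that their quadratic forms concentrate. Both assumptions hold for the family of all polynomials of a fixed degree in a growing number of iid inputs with finite moments. The probability that the estimator exists then tends to one if $\kappa<1/2$ and to zero if $\kappa>1/2$. Below the threshold, the weights have an explicit limit law that depends only on $\kappa$. If the response has a conditional mean that is linear in the controls and a residual with bounded fourth moment, the estimator is asymptotically normal. Its loss factor is strictly larger than the classical factor $1/(1-\kappa)$ of control variates, and tends to $\pi$ at the threshold.

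## 1 Introduction

Consider a simulation whose purpose is to compute $\alpha=EX$, and in which each replication also delivers a vector $C\in\mathbb R^d$ known to have mean zero. Given independent and identically distributed (iid) replications $(X_1,C_1),\dots,(X_n,C_n)$, there are two standard ways to use this knowledge. The method of control variates regresses the $X_i$'s on the $C_i$'s and reports the intercept $\alpha_1(n)$. Constrained Monte Carlo, known in statistics as empirical likelihood [20], solves

$$\text{maximize }\prod_{i=1}^n p_i\quad\text{subject to}\quad p_i>0,\quad \sum_{i=1}^n p_i=1,\quad \sum_{i=1}^n p_iC_i=0, \tag{1}$$

and reports $\hat\alpha(n)=\sum_i p_iX_i$. The attraction of (1) is that the weights form a probability distribution. Its drawback is that it may have no solution.

Glynn and Szechtman [8] prove that the two estimators are asymptotically equivalent when $d$ is fixed. They also study ever larger families of polynomial controls. These two themes conflict. A model with $s$ inputs has about $s^k/k!$ polynomial controls of degree at most $k$, so $d$ is soon comparable to $n$. For regression with normal data, the price of using many controls is the loss factor $(n-2)/(n-d-2)$ of [15]. Our aim is to find how many controls constrained Monte Carlo can use, and at what price.

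The answer involves one scalar random variable (rv). Let $G$ be standard normal, and let $W$ be the positive root of

$$1/W=1-\sigma G+\tau W, \tag{2}$$

where the constants $\sigma,\tau>0$ are determined by

$$EW=1,\qquad E\,\frac{\tau W^2}{1+\tau W^2}=\kappa. \tag{3}$$

These equations have exactly one solution for each $\kappa\in(0,1/2)$. Put $L(\kappa)=EW^2$. Under the moment and concentration assumptions of Section 2, with $d/n\to\kappa$, we establish:

1. a sharp threshold at $\kappa=1/2$ for the solvability of (1) (Theorem 1);
2. convergence, for $\kappa<1/2$, of the empirical law of the $np_i$'s to the law of $W$, whatever the distribution of the controls (Theorem 2);
3. consistency of $\hat\alpha(n)$ for responses with bounded second moments, and a central limit theorem with loss factor $L(\kappa)>1/(1-\kappa)$ when the conditional mean is linear and the residual has bounded fourth moment (Theorem 3);
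4. validity of the assumptions for polynomial controls of any fixed degree in many iid inputs with finite moments, so that $(2+o(1))d$ random points are necessary and sufficient to carry a positive cubature rule of that degree (Theorem 4).

We do not treat the critical value $\kappa=1/2$, growing degree, or the limit law of $\hat\alpha(n)$ when the conditional mean is nonlinear.

Existing limit theory for (1) with many constraints requires $d$ to grow much more slowly than $n$; see [5], [13], and, for regression, [21]. For symmetric controls in general position, the threshold $n=2d$ follows from Wendel's formula [26]. Wagner and Welzl [24] showed that no absolutely continuous law does better; see also [23]. The negative half of Theorem 1 is a consequence of their result. The difficulty lies in the positive half. For polynomial controls, the problem was raised in [10], and the best bounds we know are those of Hayakawa, Lyons and Oberhauser [11], [12]. They show that a multiple of $d$ points suffices, with a multiplier that depends on the input law and grows with the degree. Theorem 4 replaces the multiplier by $2$. Other recent constructions of positive rules from random nodes appear in [2] and [19].

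Our proofs use the leave-one-out method developed for robust and logistic regression in [6], [7], and [22]. General universality theorems for such problems, for example [17], require the relevant linear combinations of the features to be nearly normal. This is false for polynomials. A decomposition into a non-normal part and a normal part, under other hypotheses, appears in [16] and [25]. Here we obtain such a decomposition from a martingale argument, and then show that the constraint $EC=0$ forces the non-normal part to vanish.

## 2 Assumptions and a Penalized Likelihood

All limits are taken along a sequence of problems in which $n\to\infty$ and $d/n\to\kappa\in(0,\infty)$. The law of $(X,C)$ may change with $n$. Neither estimator changes when $C$ is multiplied by a nonsingular matrix, so we standardize: $EC=0$ and $ECC^T=I$. The following assumptions are in force through Section 7.

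**A1.** $\sup_n\sup_{|u|=1}E|u^TC|^{12}<\infty$.

**A2.** For each $\epsilon>0$,
$$n\,\sup_A P\big(|C^TAC-\operatorname{tr}A|>\epsilon d\big)\to0,$$
where the supremum is over symmetric matrices of operator norm at most one.

Assumption A2 is the usual hypothesis for the Marchenko–Pastur law [1], with a rate attached. Some hypotheses are needed. If the controls are the centered indicators of $d+1$ equally likely strata, then (1) is solvable only when every stratum has been visited, which takes about $d\log d$ replications.

We write "whp" for "with probability tending to one", and $\Rightarrow$ for weak convergence. The letter $K$ denotes constants that do not depend on $n$ or on the replication index. A *mark* is an rv $Y$, jointly distributed with $C$, such that $\sup_nEY^2<\infty$; the pairs $(Y_i,C_i)$ are iid. We use the Efron–Stein inequality [3] in the form $\operatorname{var}f\le\sum_iE(f-f_i)^2$, where $f$ is a function of independent variables and $f_i$ does not depend on the $i$'th.

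For $0\le\gamma\le1$, define
$$F(\nu)=-\sum_{j=1}^n\log(1+\nu^TC_j)+\frac{\gamma n}{2}|\nu|^2$$
on the set where all the logarithms exist. From now on $\nu$ denotes the minimizer, and
$$w_j=\frac1{1+\nu^TC_j},\qquad H=\gamma nI+\sum_jw_j^2C_jC_j^T,\qquad t=\operatorname{tr}H^{-1}.$$
Thus $H$ is the Hessian at $\nu$. The first-order condition, together with $w_j=1-w_j\nu^TC_j$, gives

$$\sum_jw_jC_j=\gamma n\nu,\qquad \sum_jw_j=n(1-\gamma|\nu|^2). \tag{4}$$

If $\gamma>0$, the minimizer always exists, and $|\nu|^2\le1/\gamma$. If $\gamma=0$, it exists whenever the domain of $F$ is bounded. In that case $w_j/n$ solves (1), because every feasible $p$ satisfies
$$\sum_j\log(np_j/w_j)\le\sum_j(np_j/w_j-1)=0.$$

Finally, for $x>0$, let $\omega(z,x)$ be the positive root of $1/\omega=1+z+x\omega$. Then

$$\omega\le\frac{|z|}{x}+\frac1{\sqrt x},\qquad \frac{\partial\omega}{\partial z}=-\frac{\omega^2}{1+x\omega^2},\qquad -\frac1x\le\frac{\partial\log\omega}{\partial x}<0. \tag{5}$$

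## 3 The Effect of One Replication

Delete the $i$'th logarithm from $F$, keeping the same penalty. Let $\nu_{(i)}$ and $H_{(i)}$ be the resulting minimizer and Hessian, and put $Z_i=\nu_{(i)}^TC_i$. For $B\ge1$, let $\mathcal B_i$ be the event that $\nu_{(i)}$ exists, $|\nu_{(i)}|\le B$, and $H_{(i)}\succeq(n/B)I$. This event is independent of $C_i$. It is certain if $\gamma>0$ and $B=1/\gamma$.

**Lemma 1.** Fix $\gamma\in[0,1]$ and $B$. There are a constant $c_0>0$ depending only on $\kappa$, numbers $\delta_n\to0$, and events $\mathcal G_i\subseteq\mathcal B_i$ with $\max_iP(\mathcal B_i\setminus\mathcal G_i)=o(1/n)$, such that the following holds for large $n$. On $\mathcal G_i$, the minimizer $\nu$ exists, $c_0\le t\le K$, and

(a) $|w_i/\omega(Z_i,t)-1|\le\delta_n$;

(b) $\big|w_i^2C_i^TH^{-1}C_i-tw_i^2/(1+tw_i^2)\big|\le\delta_n$;

(c) $|\nu-\nu_{(i)}-\omega_iH_{(i)}^{-1}C_i|\le\delta_nn^{-1/2}$, where $0<\omega_i\le K(1+|Z_i|)$.

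**Proof.** Work on $\mathcal B_i$. For $j\ne i$, let $u_j=1/(1+\nu_{(i)}^TC_j)$. Put
$$t_i=\operatorname{tr}H_{(i)}^{-1},\qquad \tau_i=C_i^TH_{(i)}^{-1}C_i,\qquad \omega_i=\omega(Z_i,\tau_i),\qquad a_j=u_jC_j^TH_{(i)}^{-1}C_i.$$

We first construct $\mathcal G_i$. By A1, $|C|^2/d$ has mean one and bounded sixth moment. Hence $\sum_j|C_j|^2\le2nd$ outside an event of probability $O(n^{-3})$. As in (4), $\sum_{j\neq i}u_j\le n$, so fewer than $d/4$ of the $u_j$'s exceed $4n/d$. The orthogonal complement of the corresponding $C_j$'s has dimension at least $3d/4$. The compression of $H_{(i)}$ to this subspace has trace at most $nd+2nd(4n/d)^2$.

For a unit vector $e$, we have $e^TH_{(i)}^{-1}e\ge1/(e^TH_{(i)}e)$. Summing over an orthonormal basis of the subspace and using the Cauchy–Schwarz inequality, we obtain $t_i\ge3c_0$, with $c_0$ depending only on $\kappa$. Also $t_i\le Bd/n$.

Apply A2 conditionally on the other replications. It yields numbers $\epsilon_n\to0$ such that $|\tau_i-t_i|\le\epsilon_n$ outside an event of probability $o(1/n)$. Then $\tau_i\ge c_0$, and (5) gives $\omega_i\le\bar\omega_i:=|Z_i|/c_0+c_0^{-1/2}$.

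Given the other replications, $Z_i$ and $a_j$ are linear forms in $C_i$. Their coefficient vectors have lengths at most $B$ and $(B/n)^{1/2}$, respectively; the second bound uses $u_j^2C_jC_j^T\preceq H_{(i)}$. Put $\rho=\bar\omega_i^2(\sum_ja_j^4)^{1/2}$. By A1 and the inequalities of Cauchy–Schwarz and Minkowski,
$$E[\rho^3;\mathcal B_i]\le K\big(n\cdot n^{-2}\big)^{3/2}=Kn^{-3/2}.$$
So $\rho\le n^{-1/8}$ outside an event of probability $O(n^{-9/8})$. Let $\mathcal G_i$ be $\mathcal B_i$ with these three exceptional events removed.

On $\mathcal G_i$, consider $\tilde\nu=\nu_{(i)}+\omega_iH_{(i)}^{-1}C_i$. We have
$$1+\tilde\nu^TC_i=1/\omega_i,\qquad 1+\tilde\nu^TC_j=(1+\omega_ia_j)/u_j,\qquad |\omega_ia_j|\le\rho^{1/2}.$$
In particular, $\tilde\nu$ lies in the domain of $F$. Using $\sum_ju_jC_j=\gamma n\nu_{(i)}$ and $C_i=\gamma nH_{(i)}^{-1}C_i+\sum_ju_ja_jC_j$, we find
$$\nabla F(\tilde\nu)=-\sum_{j\ne i}u_jC_j\,\frac{\omega_i^2a_j^2}{1+\omega_ia_j}.$$
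The Hessian $\tilde H$ at $\tilde\nu$ is at least $(1+\rho^{1/2})^{-2}H_{(i)}$, and $\sum_ju_j^2C_jC_j^T\preceq H_{(i)}$. Hence the Newton decrement
$$\delta=\big(\nabla F(\tilde\nu)^T\tilde H^{-1}\nabla F(\tilde\nu)\big)^{1/2}$$
is at most $2\rho$ for large $n$.

The function $F$ is self-concordant. For such a function, a decrement $\delta<1$ implies that the minimizer exists and lies within $\delta/(1-\delta)$ of $\tilde\nu$ in the norm defined by $\tilde H$ ([18], Theorems 4.1.11 and 4.1.13). Thus
$$(\nu-\tilde\nu)^T\tilde H(\nu-\tilde\nu)\le9\rho^2,$$
which proves (c). The same inequality shows that every number $1+\nu^TC_j$, including $j=i$, is within a factor $1\pm3\rho$ of $1+\tilde\nu^TC_j$. Therefore $w_i/\omega_i$ and all the $w_j/u_j$ are $1+O(n^{-1/16})$.

It follows that $H$ lies between $(1\pm O(n^{-1/16}))$ times $H_{(i)}+\omega_i^2C_iC_i^T$. The rank-one term changes the trace of the inverse by at most $B/n$. So $t-t_i$ and $t-\tau_i$ tend to zero uniformly. Now (a) follows from (5), and (b) follows from the Sherman–Morrison formula. ∎

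Thus the weight of a replication is essentially a function of $Z_i$. This rv is a linear combination of the controls, and such combinations can be far from normal. The next lemma shows that only the deterministic vector $m=E\nu$ can be responsible for that.

**Lemma 2.** Fix $\gamma\in(0,1]$, and suppose that $E|\nu-m|^2\to\sigma^2$. Then
$$m^T\nu-|m|^2\Rightarrow0,\qquad |\nu|^2-|m|^2\Rightarrow\sigma^2.$$
If $(Y',C')$ and $(Y'',C'')$ are two further independent replications, then $((\nu-m)^TC',(\nu-m)^TC'')$ converges weakly to a pair of independent $N(0,\sigma^2)$ rv's. This remains true conditionally on any events that are determined by the two further replications and have probabilities bounded away from zero.

**Proof.** Take $B=1/\gamma$, and write
$$\nu-\nu_{(i)}=v_i+r_i,\qquad v_i=\omega_iH_{(i)}^{-1}C_i\,I(\mathcal G_i).$$
Off $\mathcal G_i$, we have $|r_i|\le2B$. Lemma 1(c) therefore gives $E|r_i|^2=o(1/n)$, uniformly in $i$. By A1, any vector $u$ determined by the other replications satisfies

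$$E\big[(u^Tv_i)^4\mid C_j,\ j\ne i\big]\le K|u|^4n^{-4}. \tag{6}$$

In particular, $E|v_i|^4\le Kn^{-2}$. It follows that
$$|\nu|^2-|\nu_{(i)}|^2=2\nu_{(i)}^T(v_i+r_i)+|v_i+r_i|^2$$
has second moment $o(1/n)$. The Efron–Stein inequality gives $\operatorname{var}|\nu|^2\to0$, so $|\nu|^2-|m|^2\Rightarrow\sigma^2$.

Let $E_k$ denote expectation given $C_1,\dots,C_k$. Put $\Delta_k=(E_k-E_{k-1})v_k$ and $M_k=\Delta_1+\dots+\Delta_k$. Since $(E_k-E_{k-1})\nu_{(k)}=0$, orthogonality of martingale differences gives
$$E|\nu-m-M_n|^2\le\sum_kE|r_k|^2\to0.$$
By (6), the matrices $S_k=E_{k-1}\Delta_k\Delta_k^T$ satisfy $S_k\preceq Kn^{-2}I$, and $E|\Delta_k|^4\le Kn^{-2}$. Hence $S=\sum_kS_k\preceq(K/n)I$. So $E(m^TM_n)^2\le K/n$, which proves the first assertion and shows that $|M_n|^2\Rightarrow\sigma^2$. Furthermore,
$$|M_n|^2-\operatorname{tr}S=\sum_k\big(2M_{k-1}^T\Delta_k+|\Delta_k|^2-\operatorname{tr}S_k\big)$$
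is a sum of martingale differences with second moment $O(1/n)$. Consequently, $\operatorname{tr}S\Rightarrow\sigma^2$.

Let $U=aC'+bC''$, and add the two further replications to the filtration at time zero. The $U^T\Delta_k$ are martingale differences with total conditional variance $U^TSU$. Since $S$ is independent of $(C',C'')$, A2 shows that $C'^TSC'$ and $C''^TSC''$ differ from $\operatorname{tr}S$ by $o_p(1)$. Also $E(C'^TSC'')^2=E\operatorname{tr}S^2=O(1/n)$. Therefore $U^TSU\Rightarrow(a^2+b^2)\sigma^2$. By A1,
$$\sum_kE(U^T\Delta_k)^4\le K\sum_kE|\Delta_k|^4\to0.$$
These two conditions imply that $U^TM_n\Rightarrow N(0,(a^2+b^2)\sigma^2)$, by the martingale central limit theorem ([9], Section 3.2). The martingale property and both conditions survive conditioning on time-zero events whose probabilities are bounded away from zero. Finally, $U^T(\nu-m-M_n)$ tends to zero in mean square. ∎

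## 4 The Limit Equations

For $\sigma\ge0$ and $\tau>0$, let $W=\omega(-\sigma G,\tau)$, as in (2). The penalized version of (3) is

$$EW=1-\gamma\sigma^2,\qquad E\,\frac{\tau W^2}{1+\tau W^2}=\kappa-\gamma\tau. \tag{7}$$

**Proposition 1.** Fix $\gamma\in(0,1]$ and a mark $Y$. Every subsequence has a further subsequence along which, for some solution $(\sigma,\tau)$ of (7) with $\tau\ge c_0$, we have $|\nu|\Rightarrow\sigma$ and
$$\frac1n\sum_ih(w_i)Y_i-Eh(W)\,EY\Rightarrow0$$
for every bounded Lipschitz function $h$.

**Proof.** Choose the subsequence so that $E|\nu-m|^2\to\sigma^2$, $|m|\to\mu$, and $(m^TC,Y)\Rightarrow(\xi,Y_\infty)$. By uniform integrability, $E\xi=0$ and $EY\to EY_\infty$.

Let $\nu'$ be the minimizer obtained when $C_1$ and $C_2$ are replaced by fresh copies. The proof of Lemma 2 shows that adding or deleting one replication changes the minimizer by $o(1)$ in mean square. Hence, for $i=1,2$, independence gives
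$$E(Z_i-\nu'^TC_i)^2=E|\nu_{(i)}-\nu'|^2\to0.$$
By Lemma 2, the triples $(m^TC_i,Y_i,Z_i)$, $i=1,2$, converge jointly to two independent copies of $(\xi,Y_\infty,\xi-\sigma G)$, where $G$ is independent of $(\xi,Y_\infty)$.

The $n$ triples are exchangeable. So the empirical average of any bounded continuous function of them has variance tending to zero, and converges to its expectation under the limit law. By truncation, this extends to continuous functions bounded by $K(1+|m^TC_i|+|Y_i|)(1+|Z_i|)$, since this product is bounded in $L^{12/7}$. The convergence is uniform in a parameter $x\in[c_0,K]$ on which the function depends jointly continuously.

Whp all the events $\mathcal G_i$ occur, so Lemma 1(a) lets us replace $w_i$ by $\omega(Z_i,t)$ in such averages. The second identity in (4) then shows that the function $x\mapsto E\omega(\xi-\sigma G,x)$, evaluated at $t$, converges in probability to $1-\gamma(\sigma^2+\mu^2)$. This function is continuous and strictly decreasing. Hence $t$ converges in probability to a constant $\tau\ge c_0$.

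Now take the inner product of the first identity in (4) with $m/n$. In the limit,
$$E\big[\xi\,\omega(\xi-\sigma G,\tau)\big]=\gamma\mu^2.$$
Since $E\xi=0$, the left side is the covariance of $\xi$ with a decreasing function of $\xi$. It is therefore at most zero. So $\mu=0$ and $\xi=0$.

This proves the two stated limits and the first equation in (7). For the second equation, apply Lemma 1(b) to the identity
$$d=\operatorname{tr}(H^{-1}H)=\gamma nt+\sum_iw_i^2C_i^TH^{-1}C_i.\qquad ∎$$

The distribution of the controls has now disappeared from the problem. The number $1/2$ emerges when we remove the penalty. Write $\|V\|=(EV^2)^{1/2}$.

**Proposition 2.** Suppose that $\kappa<1/2$. Every solution of (7) satisfies
$$\sigma\le R:=\frac{(2\pi)^{-1/2}}{1/2-\sqrt{\kappa/2}}.$$
The system (3) has exactly one solution. As $\gamma\downarrow0$, all solutions of (7) with $\tau\ge c_0$ converge to it.

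**Proof.** Gaussian integration by parts, (5), and (7) give $EGW=\sigma(\kappa-\gamma\tau)/\tau$. Multiplying (2) by $W$ and taking expectations gives $1=EW-\sigma EGW+\tau EW^2$. Combining these two identities with (7), we obtain

$$\tau\|W\|=\sigma\sqrt\kappa,\qquad EGW=\sqrt\kappa\,\|W\|-\gamma\sigma. \tag{8}$$

In particular, $\sigma>0$. Next, multiply (2) by a square-integrable rv $V\ge0$. The Cauchy–Schwarz inequality and (8) yield

$$E(V/W)\le EV-\sigma\big(EGV-\sqrt\kappa\,\|V\|\big). \tag{9}$$

For $V=G_+$, we have $EV=(2\pi)^{-1/2}$, $EGV=1/2$, and $\|V\|=2^{-1/2}$. The left side of (9) is nonnegative, so $\sigma\le R$.

For small $\gamma$, it follows that $\|W\|\ge EW\ge1/2$, and then $\tau\le2R$ by (8). Thus the solutions with $\tau\ge c_0$ lie in a fixed compact set. By dominated convergence, their limit points as $\gamma\downarrow0$ solve (3). Such solutions exist by Proposition 1, applied to standard normal controls, which satisfy A1 and A2.

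It remains to prove uniqueness. Let $W$ and $W'$ arise from two solutions of (3). By (8) and (9), $E(W'/W)\le1$ and $E(W/W')\le1$. Since $x+1/x\ge2$, with equality only at $x=1$, we get $W=W'$ a.s. Then (2) gives $(\sigma-\sigma')G=(\tau-\tau')W$. As $G$ changes sign and $W$ does not, both coefficients vanish. ∎

From now on, $W$ refers to the solution of (3). We write $\nu^\gamma$ and $w_i^\gamma$ for the penalized quantities, and reserve $\nu$ and $w_i$ for $\gamma=0$. Propositions 1 and 2 have the following consequence when $\kappa<1/2$. Given a bounded Lipschitz $h$, a mark $Y$, and $\epsilon>0$, every sufficiently small $\gamma>0$ satisfies

$$|\nu^\gamma|\le R+1,\qquad \Big|\frac1n\sum_ih(w_i^\gamma)Y_i-Eh(W)\,EY\Big|\le\epsilon\qquad\text{whp}. \tag{10}$$

## 5 Existence of the Maximum Likelihood Weights

The penalized weights satisfy the constraints only approximately. To pass to an exact solution, we need to know that no linear combination of the controls is small on nearly all of the replications. The argument combines a determinant bound with the small-ball method of [14].

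**Lemma 3.** If $\kappa<1$, there exists $\eta>0$ such that whp every unit vector $u$ satisfies $|u^TC_i|\ge\eta$ for at least $\eta n$ indices $i$.

**Proof.** We first show that for each $\epsilon\in(0,\kappa)$ there exists $\delta>0$ such that whp the matrix $\sum_{i\le d}C_iC_i^T$ has at most $\epsilon n$ eigenvalues below $\delta n$.

Let $\ell=d-\lceil\epsilon n/2\rceil$. For $i\le\ell$, the squared distance from $C_i$ to the span of its predecessors is $C_i^T\Pi C_i$, where $\Pi$ is an independent projection of rank at least $\epsilon n/2$. By A2, whp all these squared distances are at least $\epsilon n/4$, and all $|C_i|^2\le2n$. The Gram matrix of $C_1,\dots,C_\ell$, divided by $n$, then has determinant at least $(\epsilon/4)^\ell$ and trace at most $2\ell$. If $j$ of its eigenvalues are below $\delta$, the inequality $x\le e^x$ gives $(\epsilon/4)^\ell\le\delta^je^{2\ell}$. For small $\delta$ this forces $j\le\epsilon n/4$, which proves the claim.

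Now let $N=n-d$ and $\phi(z)=\min(|z|,1)$, and put
$$\Phi(u)=\frac1N\sum_{i>d}\phi(u^TC_i).$$
By A1 and the Paley–Zygmund inequality, there is a constant $c>0$ with $E\phi(u^TC)\ge c$ for all unit vectors $u$. Let $\mathcal E$ be a fixed subspace and $r>0$. Symmetrization, contraction, and the bounded differences inequality [3] show that

$$\sup_{u\in\mathcal E,\ |u|\le r}|\Phi(u)-E\phi(u^TC)|\le4r\sqrt{\dim\mathcal E/N}+c/8 \tag{11}$$

with probability at least $1-\exp(-c^2N/32)$.

Choose $\epsilon$ so small that, for large $n$, we have $4\sqrt{2\epsilon n/N}\le c/8$, and there are at most $\exp(c^2N/64)$ sets $J\subseteq\{1,\dots,d\}$ of size at most $\epsilon n$. For each such $J$, let $\mathcal E_J$ be spanned by the eigenvectors of $\sum_{i\le d,\,i\notin J}C_iC_i^T$ with eigenvalues below $\delta n$. By the claim and interlacing, whp all these subspaces have dimension at most $2\epsilon n$. They are independent of the last $N$ replications. Hence whp (11) holds for all the $\mathcal E_J$ with radius one. It also holds whp for $\mathbb R^d$ with a radius $r$ chosen so that $r(2+4\sqrt{d/N})\le c/8$.

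Suppose that a unit vector $u$ violates the conclusion, with $\eta\le\min(\epsilon,r\sqrt\delta)$. Let $J=\{i\le d:|u^TC_i|\ge\eta\}$, and write $u=u'+u''$ with $u'\in\mathcal E_J$ and $u''\perp\mathcal E_J$. Then $\delta n|u''|^2\le\eta^2n$, so $|u''|\le r$. Since $\phi$ is subadditive,
$$\Phi(u)\ge\Phi(u')-\Phi(u'')\ge(c-r-c/4)-\big(r+4r\sqrt{d/N}+c/8\big)\ge c/2.$$
On the other hand, $\Phi(u)\le\eta+\eta n/N$. This is a contradiction if $\eta$ is small. ∎

**Theorem 1.** Assume A1 and A2. If $\kappa<1/2$, there is a constant $R'$ such that whp the convex hull of $C_1,\dots,C_n$ contains the ball of radius $1/R'$ about the origin, and (1) has a solution. If $\kappa>1/2$, then whp (1) has no feasible point.

**Proof.** Let $\kappa<1/2$, and take $\eta$ from Lemma 3. Choose $\delta>0$ with $P(W\le2\delta)\le\eta/4$. Apply (10) with $Y=1$, $\epsilon=\eta/4$, and a Lipschitz $h$ lying between the indicators of $[0,\delta]$ and $[0,2\delta]$. We may fix $\gamma>0$ so that $\gamma(R+1)\le\eta^2\delta/4$ and, whp, at most $\eta n/2$ of the $w_i^\gamma$'s are below $\delta$.

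Consider the polyhedron
$$\mathcal P=\{y\in\mathbb R^d:1+y^TC_i\ge0\text{ for all }i\}.$$
Suppose that $y\in\mathcal P$ and $\eta|y|>1$. At least $\eta n$ indices satisfy $|y^TC_i|\ge\eta|y|$, and for these $y^TC_i$ must be positive. At least $\eta n/2$ of them also have $w_i^\gamma\ge\delta$. By (4),
$$\tfrac12\eta^2\delta\,n|y|\le\sum_iw_i^\gamma(1+y^TC_i)\le n+\gamma n(R+1)|y|.$$
Hence $|y|\le4/(\eta^2\delta)$. So $\mathcal P$ lies in the ball of radius $R'=\max(1/\eta,\,4/(\eta^2\delta))$.

Consequently, $\max_iu^TC_i\ge1/R'$ for every unit vector $u$, which is the assertion about the convex hull. The domain of $F$ is bounded, so (1) has a solution.

For the converse, we use the theorem of Wagner and Welzl [24]. For $n$ iid points from an absolutely continuous law on $\mathbb R^d$, the probability that their convex hull contains the origin is at most $P(\mathrm{Bin}(n-1,1/2)\ge d)$. Adding a small independent normal vector to each point and letting it vanish shows that, for every law,

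$$P\big(0\in\operatorname{int}\operatorname{conv}\{C_1,\dots,C_n\}\big)\le P\big(\mathrm{Bin}(n-1,1/2)\ge d\big). \tag{12}$$

Let $\kappa>1/2$. Discarding some controls preserves A1, A2, and feasibility, provided a positive fraction is kept. We may therefore assume that $\kappa<1$. By Lemma 3, the $C_i$'s then span $\mathbb R^d$ whp. In that case, a feasible point of (1) places the origin in the interior of their convex hull. The right side of (12) tends to zero. ∎

## 6 The Limit Law of the Weights

We can now remove the penalty. Quantities that depend on the solution of (1) may be defined arbitrarily when there is none.

**Theorem 2.** Assume A1 and A2, and let $\kappa<1/2$. If $Y$ is a mark and $h$ is continuous on $[0,\infty)$ with $|h(x)|\le K(1+x^2)$, then
$$\frac1n\sum_{i=1}^nh(np_i)Y_i-Eh(W)\,EY\Rightarrow0.$$
In addition, $n^{-1}\sum_i(np_i)^{12}$ is bounded in probability, and $n^{-1}\sum_i\log(np_i)\Rightarrow E\log W$.

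**Proof.** We first verify that, for $\gamma=0$ and a suitable $B$, whp all the events $\mathcal B_i$ occur. Divide the indices into a fixed number of nearly equal blocks, so many that deleting any one block leaves a limiting ratio below $1/2$. Apply the proof of Theorem 1 to each reduced sample. This gives a constant $R''$ such that whp every $\nu_{(i)}$ exists and has length at most $R''$.

By A1, $|\sum_jC_j|^2$ has mean $nd$ and variance $O(n^3)$. By A2, whp $\max_j|C_j|^2\le2d$. So whp, for every $i$,

$$\sum_{j\ne i}\big(1+\nu_{(i)}^TC_j\big)\le(1+2R'')n. \tag{13}$$

The terms in (13) are the reciprocals of the leave-one-out weights. Thus at most $\eta n/2$ of these weights are below $\delta'=\eta/(2+4R'')$. Lemma 3 now gives
$$H_{(i)}\succeq(\eta n/2-1)\,\eta^2\delta'^2I,$$
as required.

By Lemma 1(a) and (5), whp $np_i=w_i\le K(1+|Z_i|)$ for all $i$. Since $E[Z_i^{12};\mathcal B_i]\le K$, the twelfth-moment assertion follows.

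Next we compare $w_i$ with $w_i^\gamma$. By (4),
$$\sum_i\frac{(w_i-w_i^\gamma)^2}{w_iw_i^\gamma}=(\nu^\gamma-\nu)^T\sum_i(w_i-w_i^\gamma)C_i=\gamma n(\nu-\nu^\gamma)^T\nu^\gamma\le\frac{\gamma n|\nu|^2}{4}.$$
Whp $|\nu|\le R'$. Both sets of weights have average at most one, so Hölder's inequality gives
$$\frac1n\sum_i|w_i-w_i^\gamma|^{2/3}\le(\gamma R'^2/4)^{1/3}.$$
If $h$ is bounded and Lipschitz, then $|h(x)-h(y)|^2\le K|x-y|^{2/3}$. The first assertion for such $h$ follows from the Cauchy–Schwarz inequality and (10), on letting $\gamma\downarrow0$. The twelfth-moment bound extends it, by truncation, to continuous $h$ of quadratic growth.

Finally, $n^{-1}\sum_i1/w_i$ is bounded whp, as in (13). This permits truncation of the logarithm near zero and proves the last assertion. ∎

Note that the limit involves neither the skewness of the controls nor any other feature of their distribution.

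## 7 Connections to Control Variates

We can now compare the two estimators of Section 1.

**Theorem 3.** Assume A1 and A2, and let $\kappa<1/2$.

(a) If $\sup_nEX^2<\infty$, then $\hat\alpha(n)-\alpha\Rightarrow0$.

(b) Suppose that $X=\alpha+\beta^TC+\varepsilon$, where $E(\varepsilon\mid C)=0$, $E\varepsilon^2\to v^2>0$, and $\sup_nE\varepsilon^4<\infty$. Then
$$n^{1/2}(\hat\alpha(n)-\alpha)\Rightarrow N\big(0,L(\kappa)v^2\big).$$

(c) If, in addition, $\operatorname{var}(X\mid C)=v^2$, then
$$n\operatorname{var}(\hat\alpha(n)\mid C_1,\dots,C_n)\Rightarrow L(\kappa)v^2,\qquad n\operatorname{var}(\alpha_1(n)\mid C_1,\dots,C_n)\Rightarrow\frac{v^2}{1-\kappa}.$$

(d) $L(\kappa)>1/(1-\kappa)$. Moreover, $L(\kappa)\to1$ as $\kappa\downarrow0$, and $L(\kappa)\to\pi$ as $\kappa\uparrow1/2$.

**Proof.** For (a), apply Theorem 2 with $h(x)=x$ and $Y=X$.

For (b), the constraints give
$$n^{1/2}(\hat\alpha(n)-\alpha)=n^{-1/2}\sum_iw_i\varepsilon_i.$$
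Given the controls, the terms are independent and centered. Their total variance converges to $L(\kappa)v^2$, by Theorem 2 with $h(x)=x^2$ and $Y=E(\varepsilon^2\mid C)$. The sum of their conditional third absolute moments is at most
$$n^{-1/2}\Big(\frac1n\sum_iw_i^{12}\Big)^{1/4}\Big(\frac1n\sum_iE(\varepsilon_i^4\mid C_i)\Big)^{3/4}\Rightarrow0.$$
Lyapunov's theorem proves (b). The variance calculation also proves the first limit in (c).

For the second limit in (c), put
$$T(\gamma)=\min_b\Big\{\frac1n\sum_i(1-b^TC_i)^2+\gamma|b|^2\Big\}.$$
The conditional variance of a least-squares intercept is $v^2/(nT(0))$. We must therefore show that $T(0)\Rightarrow1-\kappa$.

Fix $\gamma>0$, and let $Q=\gamma nI+\sum_jC_jC_j^T$. Let $Q_{(i)}$ and $b_{(i)}$ be the matrix and the minimizer with replication $i$ deleted, so that $|b_{(i)}|^2\le1/\gamma$. Put $s_i=C_i^TQ_{(i)}^{-1}C_i$. The normal equations and the Sherman–Morrison formula give
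$$T(\gamma)=\frac1n\sum_i\frac{1-b_{(i)}^TC_i}{1+s_i},\qquad \sum_i\frac{s_i}{1+s_i}=d-\gamma n\operatorname{tr}Q^{-1}.$$
By A2, $s_i-\operatorname{tr}Q_{(i)}^{-1}\Rightarrow0$. The trace and $b_{(i)}$ are independent of $C_i$, and $EC_i=0$. Hence
$$ET(\gamma)=1-\kappa+\gamma E\operatorname{tr}Q^{-1}+o(1).$$
Deleting replication $i$ changes $nT(\gamma)$ by at most $(1-b_{(i)}^TC_i)^2$. So $\operatorname{var}T(\gamma)\to0$, by the Efron–Stein inequality.

By Lemma 3, $\sum_jC_jC_j^T\succeq\eta^3nI$ whp. Since $\gamma\operatorname{tr}Q^{-1}\le d/n$ always, we get $\gamma E\operatorname{tr}Q^{-1}\le\gamma/\eta^3+o(1)$. On the same event, $0\le T(\gamma)-T(0)\le\gamma/\eta^3$. Letting $\gamma\downarrow0$ proves (c).

For (d), note that $W$ is positive and nonconstant, so it is not an affine function of $G$. By (8),
$$L(\kappa)-1=\operatorname{var}W>(EGW)^2=\kappa L(\kappa).$$
This is the strict inequality.

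Next, the unit vector $U=W/\|W\|$ satisfies $EUG_+\ge EUG=\sqrt\kappa$. As $\kappa\uparrow1/2$, the right side tends to $\|G_+\|$. Hence $U\to\sqrt2\,G_+$ in mean square, and $L(\kappa)^{-1/2}=EU\to\pi^{-1/2}$.

Finally, let $\kappa\downarrow0$. Use (9) with $V=\exp(aG-a^2/2)$ and $a=2\sqrt\kappa$. Jensen's inequality gives $E(V/W)\ge e^{-a^2/2}$. It follows that $\sigma\le4\sqrt\kappa$ for small $\kappa$, and (8) then gives $\tau\le4\kappa$. Thus $W\to1$ pointwise. We have $W\le2$ unless $\sigma G>1/2$, an event of probability at most $e^{-1/(128\kappa)}$. The second equation in (3) therefore gives $\tau\ge\kappa/5$ for small $\kappa$. By (5), $W\le K(1+|G|)/\sqrt\kappa$ with an absolute constant $K$. So the exceptional event contributes $o(1)$ to $EW^2$, and $L(\kappa)\to1$. ∎

Thus the equivalence proved in [8] for fixed $d$ fails at every ratio $\kappa\in(0,1/2)$. The cost of the positive weights nevertheless stays finite as the threshold is approached. In the setting of part (c), the ratio of the two variances tends to $\pi/2$.

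## 8 Connections to Numerical Integration

It remains to verify the assumptions for polynomial controls. Let $V_1,V_2,\dots$ be iid nonconstant rv's having finite moments of all orders, and fix $k\ge1$. Let the components of $C$ be an orthonormal basis for the mean-zero polynomials of total degree at most $k$ in $(V_1,\dots,V_s)$. A feasible point of (1) is then a cubature rule of degree $k$ with positive weights on the $n$ simulated points. The variance estimate in the proof below is related to those for random tensors in [4].

**Theorem 4.** If $s\to\infty$ and $d/n\to\kappa\in(0,\infty)$, these controls satisfy A1 and A2. Consequently, $n$ independent copies of $(V_1,\dots,V_s)$ whp carry a cubature rule of degree $k$ with positive weights if $\kappa<1/2$, and whp carry none if $\kappa>1/2$. If $V_1$ has a density, the last assertion also holds for nonnegative weights.

**Proof.** Let $\pi_0=1,\pi_1,\dots$ be the orthonormal polynomials of $V_1$; there are finitely many if its support is finite. We first recall why every polynomial $f$ of degree at most $k$ satisfies

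$$\|f\|_q\le K(k,q)\,\|f\|_2,\qquad q\ge2, \tag{14}$$

with a constant that does not depend on $s$. Write $f-Ef=\sum_jD_j$, where
$$D_j=\sum_{1\le r\le k}\pi_r(V_j)\,f_{jr}(V_1,\dots,V_{j-1})$$
and each $f_{jr}$ has degree at most $k-1$. By induction on $k$, $\|D_j\|_q\le K\|D_j\|_2$. The $D_j$'s are martingale differences. The inequalities of Burkholder and Minkowski therefore give
$$\|f-Ef\|_q^2\le K\sum_j\|D_j\|_q^2\le K\operatorname{var}f.$$
This proves (14), and hence A1.

Assumption A2 does not depend on the choice of orthonormal basis, so we use the products $\prod_j\pi_{r_j}(V_j)$. Let $\Pi_j$ project onto the coordinates whose basis polynomials involve $V_j$. Each basis polynomial involves at most $k$ inputs. Hence $\sum_j\Pi_j\preceq kI$ and, by symmetry, $\operatorname{tr}\Pi_j\le kd/s$.

Let $A$ be symmetric with norm at most one, and put $f=C^TAC$. The rv $f_j=(C-\Pi_jC)^TA(C-\Pi_jC)$ does not depend on $V_j$, and
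$$|f-f_j|\le2|\Pi_jC|\,|\Pi_jAC|+|\Pi_jC|^2.$$
By A1, $E|MC|^4\le K(\operatorname{tr}M^TM)^2$ for every matrix $M$. The Efron–Stein inequality now gives
$$\operatorname{var}f\le K\sum_j\operatorname{tr}\Pi_j\,\big(\operatorname{tr}(A\Pi_jA)+\operatorname{tr}\Pi_j\big)\le Kd^2/s.$$
Since $Ef=\operatorname{tr}A$ and $f$ has degree at most $2k$, (14) yields
$$P(|f-\operatorname{tr}A|>\epsilon d)\le K\epsilon^{-q}s^{-q/2}.$$
We have $n=O(s^k)$, so any $q>2k$ proves A2. The assertions about positive weights follow from Theorem 1.

If $V_1$ has a density, a nonzero polynomial vanishes with probability zero. So a.s. any $d$ of the $C_i$'s are linearly independent. A rule with nonnegative weights must then use at least $d+1$ of them, and this places the origin in the interior of their convex hull. The last assertion follows from (12). ∎

Theorems 2 and 3 therefore apply to these controls as well. With many inputs, each polynomial constraint requires two replications, whatever the fixed degree and whatever the input distribution with finite moments.
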